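# Low-frequency estimation of the survival probability under analytic jump tails: almost parametric rates and exact local minimax risks

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the survival probability, at a fixed positive initial surplus, of a risk process whose claims form a driftless subordinator with finite variance. The data are $n$ increments over intervals of a fixed length. If the tail of the Lévy measure is analytic in a sector and obeys a mild growth bound there, an extrapolated form of regularised Laplace inversion has mean squared error $n^{-1+o(1)}$ and yields asymptotically exact confidence intervals, whatever the activity of the small jumps. For completely monotone Lévy densities, an integral test decides whether the local minimax risk is of order $1/n$. When it is not, we find its exact asymptotics, constant included, provided that the Blumenthal–Getoor index is below $2/3$ and the characteristic function of an increment is integrable. Explicit formulas follow at the gamma and inverse Gaussian models.

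## Keywords

Survival probability; Low-frequency observation; Laplace inversion; Complete monotonicity; Minimax risk

## JEL classification

G22; C14

## 1. Introduction

Consider an insurer with initial capital $u>0$, known premium rate $c>0$ and surplus

$$X_t=u+ct-J_t,\qquad t\ge0.$$

The claims process $J$ is a driftless subordinator, so that

$$\mathbf Ee^{-sJ_t}=e^{-t\psi(s)},\qquad \psi(s)=\int_0^\infty(1-e^{-sx})\,\nu(dx).$$

We assume throughout that

$$0<\rho:=\frac1c\int_0^\infty x\,\nu(dx)<1,\qquad \int_0^\infty x^2\,\nu(dx)<\infty. \tag{1.1}$$

The aim is to estimate the survival probability $\Phi(u)=\mathbf P(\inf_tX_t\ge0)$ from the increments $Y_i=J_{ih}-J_{(i-1)h}$, $1\le i\le n$. The step $h>0$ is fixed.

Cai *et al.* (2018) apply the regularised Laplace inversion of Chauveau *et al.* (1994) to this problem, following Mnatsakanov *et al.* (2008) and Shimizu (2012). They obtain an integrated squared error of order $1/\log n$. Their growth condition on $\Phi'$ makes $\nu$ finite, because $\Phi'(x)\ge(1-\rho)\nu(x,\infty)/c$. For compound Poisson input, den Boer & Mandjes (2017) reach mean absolute error $O(n^{-1/2}\log n)$ with a truncated Bromwich integral. Zhang & Yang (2014) study the rate of a Fourier estimator at low frequency. High-frequency data are treated by Zhang & Yang (2013) and Shimizu & Zhang (2019).

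Infinite activity is the main difficulty at low frequency. The small jumps act as a deconvolution noise, and rates for $\nu$ depend on the decay of the characteristic function (Neumann & Reiß, 2009). Nickl & Reiß (2012) obtain the rate $\sqrt n$ for the tail of $\nu$ when this decay is slow. For a gamma process they need the shape parameter of an increment to be below $1/2$. For stretched exponential decay, as in the inverse Gaussian model, the rates under Hölder conditions are logarithmic (see e.g. Kappus, 2015). We know of no matching upper and lower bounds for $\Phi(u)$ in an infinite-activity model at low frequency.

The standard actuarial models have jump tails that are analytic, and often completely monotone. We show that this qualitative property is enough for the following results.

1. A linear combination of truncated estimators of the type used by Cai *et al.* (2018) has mean squared error $n^{-1+o(1)}$ and satisfies a studentised central limit theorem. This requires analyticity, in the form of Condition (A) below, but no restriction on the activity.
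2. In the completely monotone class, the local minimax risk is of order $1/n$ if and only if an explicit integral converges.
3. If the integral diverges, the index is below $2/3$ and the characteristic function is integrable, the local minimax risk has an explicit asymptotic equivalent.

That analyticity can give almost parametric rates is known in density estimation and deconvolution (Golubev & Levit, 1996; see also Butucea & Tsybakov, 2008). Our extrapolation weights come from Gaver (1966), and bending the Bromwich contour is the idea of Talbot (1979). The exact risk is found by multiplying by an outer function, in the classical sense (Duren, 1970), after which the Mellin transform asymptotically diagonalises the problem.

Section 2 defines the estimator and section 3 states the results. Section 4 works out examples and section 5 concludes. The proofs are in the Appendix.

## 2. Construction of the Estimator

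### 2.1. Preliminaries: notation and conditions

- $Y$ is a generic increment, $\phi(s)=\mathbf Ee^{-sY}=e^{-h\psi(s)}$ and $\bar\nu(x)=\nu(x,\infty)$.
- $\mathcal L$ is the Laplace transform.
- $C$ and $\gamma$ are positive constants that may change from line to line.
- We call $\nu$ *completely monotone* if its density is. Equivalently, $\bar\nu(x)=\int_0^\infty e^{-tx}\,\Pi(dt)$ for a positive measure $\Pi$.

**Condition (A)** For some $\vartheta\in(0,\pi/2]$, the tail $\bar\nu$ extends holomorphically to $|\arg z|<\vartheta$. For each $\vartheta'<\vartheta$ there is a $C$ with

$$\int_0^\infty e^{-Cr}\sup_{|\omega|\le\vartheta'}|\bar\nu(re^{i\omega})|\,dr<\infty .$$

Every completely monotone $\nu$ satisfies (A) with $\vartheta=\pi/2$, since $|\bar\nu(z)|\le\bar\nu(\operatorname{Re}z)$. This includes gamma, inverse Gaussian and tempered stable processes. The same $\vartheta$ works for compound Poisson processes with gamma, phase-type, lognormal or Lomax claims.

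### 2.2. Estimator

The Pollaczek–Khinchin formula (Huzak *et al.*, 2004) reads

$$\mathcal L\Phi=(1-\rho)F,\qquad F(s)=\frac1{s-\psi(s)/c}.$$

As in Cai *et al.* (2018), put

$$\tilde\rho=\frac1{cnh}\sum_{i=1}^nY_i,\qquad \tilde\phi(s)=\frac1n\sum_{i=1}^ne^{-sY_i},\qquad \tilde F(s)=\frac1{s+(ch)^{-1}\log\tilde\phi(s)} .$$

If $\tilde\rho<1$, Jensen's inequality shows that $\tilde F$ is finite on $(0,\infty)$.

After one integration is carried out, the regularised inverse of Chauveau *et al.* (1994) takes the form

$$\mathcal L_m^{-1}g(u)=\frac1{2\pi}\int_{-a_m}^{a_m}\int_0^\infty\frac{(uv)^{-1/2-i\tau}}{\Gamma(1/2-i\tau)}\,g(v)\,dv\,d\tau,\qquad \cosh(\pi a_m)=\pi m. \tag{2.1}$$

Given $\vartheta\in(0,\pi/2]$, fix $b,\kappa,\Lambda>0$ with

$$\frac{b\vartheta}{\pi}>\frac12+\kappa\log8,\qquad \kappa\log\frac\Lambda3>1+\frac b2. \tag{2.2}$$

For $\vartheta=\pi/2$, any $b>1$ is possible.

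**Definition 2.1** Let $m=n^b$, $k=\lceil\kappa\log n\rceil$, $R=\Lambda k/u$ and $\theta_j=(k+j)(\log2)/u$. Define

$$T_nG=4^k\sum_{j=0}^k(-1)^j\binom kj\,\mathcal L_m^{-1}\big[\mathbf 1_{[0,R]}\,G(\cdot+\theta_j)\big](u).$$

The estimator $\hat\Phi_n(u)$ is $(1-\tilde\rho)T_n\tilde F$, clipped to $[0,1]$. It is set to zero if $\tilde\rho\ge1$.

**Remark 2.2** Only real values of $\tilde\phi$ are used. Apart from its weight and the truncation, each term is the estimator of Cai *et al.* (2018) with damping parameter $\theta_j$. The parameter $m$ is much larger than their $\sqrt{n/\log n}$, and the alternating sum suppresses the additional noise.

For confidence intervals, let $\hat\sigma_n^2$ be the sample variance of $\hat\ell_n(Y_1),\dots,\hat\ell_n(Y_n)$, where

$$\hat\ell_n(y)=-\frac1{ch}\,T_n\Big[s\mapsto y\tilde F(s)+(1-\tilde\rho)e^{-sy}\tilde F(s)^2/\tilde\phi(s)\Big].$$

## 3. Asymptotic Properties and Optimality

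**Theorem 3.1** Assume (1.1) and (2.2).

(a) With no further condition, $\mathbf E(\hat\Phi_n(u)-\Phi(u))^2=O(1/\log n)$.

(b) If (A) holds with the $\vartheta$ used in (2.2), then $\mathbf E(\hat\Phi_n(u)-\Phi(u))^2\le n^{-1+o(1)}$ and

$$\frac{\sqrt n\,\big(\hat\Phi_n(u)-\Phi(u)\big)}{\hat\sigma_n}\xrightarrow{D}\mathcal N(0,1).$$

Both risk bounds are uniform for $u$ in compact subsets of $(0,\infty)$.

In the rest of this section $\nu$ is completely monotone. Then the law of $Y$ has a positive continuous density $f$ on $(0,\infty)$, by Lemma A.4. Put

$$V(x)=\int_1^x\frac{d\xi}{\xi^4|\phi(i\xi)|^2},\qquad \xi_n=\frac{\log n}{\pi u},\qquad C_*=\frac{(1-\rho)^2f(u)}{\pi c^2h^2}.$$

For small $\delta>0$, let $\mathcal U_\delta$ be the set of completely monotone $\nu_1$ with $\int(1+x^2)\,|\nu_1-\nu|(dx)\le\delta$. The local minimax risk is

$$r_n(\delta)=\inf_{\check\Phi}\sup_{\nu_1\in\mathcal U_\delta}\mathbf E_{\nu_1}\big(\check\Phi-\Phi_{\nu_1}(u)\big)^2,$$

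where the infimum is over all estimators based on $Y_1,\dots,Y_n$. We write $r_n\simeq x_n$ if both $\liminf_n r_n(\delta)/x_n$ and $\limsup_n r_n(\delta)/x_n$ tend to $1$ as $\delta\downarrow0$.

**Theorem 3.2** Let $\nu$ be completely monotone, and take $\vartheta=\pi/2$ in (2.2). If $V(\infty)<\infty$, the mean squared error of $\hat\Phi_n(u)$ is $O(1/n)$ uniformly on $\mathcal U_\delta$. If $V(\infty)=\infty$, then for every $b'>b$,

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{\nu_1\in\mathcal U_\delta}\frac{n\,\mathbf E_{\nu_1}\big(\hat\Phi_n(u)-\Phi_{\nu_1}(u)\big)^2}{V(b'\xi_n)}\le C_* .$$

The exact risk involves a small correction to the frequency $\xi_n$. Define

$$\Theta(\xi)=\frac2\pi\int_0^\infty\frac{\xi^2\log(\xi/t)}{\xi^2+t^2}\,\Pi(dt),\qquad \xi_n^*=\xi_n\Big(1-\frac hu\,\Theta'(\xi_n)\Big).$$

The following is our main result.

**Theorem 3.3** Let $\nu$ be completely monotone and satisfy (1.1).

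(a) For each small $\delta>0$, the risk $r_n(\delta)$ is of exact order $1/n$ if $V(\infty)<\infty$. If $V(\infty)=\infty$, then $n\,r_n(\delta)\to\infty$.

(b) Suppose that $V(\infty)=\infty$, that $\int_{\mathbb R}|\phi(i\xi)|\,d\xi<\infty$, and that

$$\int_0^1x^\alpha\,\nu(dx)<\infty\quad\text{for some }\alpha<2/3. \tag{3.1}$$

Then

$$r_n\simeq\frac{(1-\rho)^2f(u)}{\pi c^2h^2\,n}\int_1^{\xi_n^*}\frac{d\xi}{\xi^4|\phi(i\xi)|^2}. \tag{3.2}$$

**Remark 3.4** Under (3.1), $\xi_n^*/\xi_n\to1$. Thus, in the setting of (b), $\hat\Phi_n(u)$ attains (3.2) up to a factor in the upper limit of integration that can be made arbitrarily close to $1$. It does so without any knowledge of $\nu$. If $V$ is regularly varying, its risk therefore comes within any prescribed factor $1+\epsilon$ of the minimax risk. The estimator that attains (3.2) exactly in our proof uses the centre $\nu$ of the neighbourhood, as the definition of $r_n(\delta)$ allows.

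## 4. Examples

In each example only the centre of the neighbourhood is parametric.

**Gamma process.** Let $\nu(dx)=Kx^{-1}e^{-\lambda x}dx$, and let $p=Kh$ be the shape parameter of an increment. Then $|\phi(i\xi)|^{-2}=(1+\xi^2/\lambda^2)^p$. The risk is of order $1/n$ exactly when $p<3/2$. Otherwise

$$r_n\simeq\frac{C_*}{\lambda^3}\,\frac{\log\log n}n\quad(p=3/2),\qquad r_n\simeq\frac{C_*}{(2p-3)\lambda^{2p}}\,\frac1n\Big(\frac{\log n}{\pi u}\Big)^{2p-3}\quad(p>3/2).$$

**Inverse Gaussian process.** Let $\psi(s)=K(\sqrt{s+\lambda}-\sqrt\lambda)$. Then $\Pi(dt)=K(\pi t)^{-1}\sqrt{t-\lambda}\,dt$ on $t>\lambda$, and

$$V(x)\sim\frac{\sqrt2}{hK}\,x^{-7/2}\exp\big(hK\sqrt{2x}-2hK\sqrt\lambda\big).$$

For $\lambda=0$, direct integration gives $\Theta(\xi)=K\sqrt{\xi/2}$. For $\lambda>0$, dominated convergence then gives $\Theta'(\xi)\sim K/(2\sqrt{2\xi})$. Hence

$$r_n\simeq\frac{\sqrt2\,C_*}{hK}\,e^{-2hK\sqrt\lambda-h^2K^2/(4u)}\ \frac1n\Big(\frac{\pi u}{\log n}\Big)^{7/2}\exp\Big(hK\sqrt{\frac{2\log n}{\pi u}}\Big).$$

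The factor $e^{-h^2K^2/(4u)}$ comes from the correction in $\xi_n^*$.

**Tempered stable processes.** For $\nu(dx)=Kx^{-1-\alpha}e^{-\lambda x}dx$, Theorems 3.1, 3.2 and 3.3(a) apply for all $\alpha\in(0,1)$, and the rate $1/n$ is never attainable. Formula (3.2) applies for $\alpha<2/3$.

## 5. Conclusions

For analytic jump tails, neither low-frequency sampling nor inversion from the real axis forces a logarithmic rate at a positive surplus. Under the assumptions of Theorem 3.3(b), the data reveal the jump structure up to a frequency of about $\log n/(\pi u)$, and the minimax risk is the variance accumulated up to that frequency.

The results are asymptotic, and we have not studied finite-sample performance. We make no claim of uniformity as $u\downarrow0$. The exact constant is not determined here when $V(\infty)<\infty$ or when the other assumptions of Theorem 3.3(b) fail.

## Appendix

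Measure money in units of $u$ and time in units of $u/c$. This replaces $h$ by $ch/u$, $f(u)$ by $uf(u)$ and $V(x)$ by $u^{-3}V(x/u)+O(1)$. The statements are invariant, so we take $c=u=1$.

Write $L=\log n$, with $n$ large, and

$$W=\frac{\Phi}{1-\rho}=\sum_{j\ge0}1*\bar\nu^{*j},\qquad \mathcal LW=F.$$

For $\operatorname{Re}z\ge0$,

$$|\psi(z)|\le\int\min(2,|z|x)\,\nu(dx)=o(|z|)\quad(|z|\to\infty),\qquad |F(z)|\le\frac1{(1-\rho)|z|}. \tag{A.1}$$

### The operator $T_n$

Until the end of the proof of Theorem 3.2, $a=a_m=bL/\pi+O(1)$. By (2.2), $R>2a$. Put

$$w(x)=4\cdot2^{-x}(1-2^{-x}),\qquad K_n(x)=\frac{\sin(a\log x)}{\pi\sqrt x\,\log x}\,w(x)^k,\qquad \chi(z)=\int_0^\infty K_n(x)e^{z(x-1)}dx .$$

**Lemma A.1** There is $\sigma_0>0$ such that, for $|\sigma|\le\sigma_0k$ and $|\xi|\le3R$,

$$\big|\chi(\sigma+i\xi)-\mathbf 1_{\{|\xi|\le a\}}\big|\le C\exp\{C\sigma^2/k-\gamma(|\xi|-a)^2/k\}.$$

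*Proof.* Let $\varrho(x)=\min(x^2,|x|)$. For small $|\omega|$ and all $r>0$,

$$|w(re^{i\omega})|\le\exp\{C\omega^2-\gamma\varrho(r-1)\}.$$

Near $r=1$ this follows from $\log w(x)=-(\log2)^2(x-1)^2+O(|x-1|^3)$. For large $r$ it follows from $|w(x)|\le8\cdot2^{-\operatorname{Re}x}$. Elsewhere it follows by continuity, since $0\le w(r)<1$.

Let $z=\sigma+i\xi$ and

$$I(\tau)=\int_0^\infty x^{-1/2+i\tau}w(x)^ke^{z(x-1)}dx.$$

Rotate the path to $\arg x=\omega$. The integrand has modulus at most

$$r^{-1/2}\exp\{-(\tau+\xi)\omega+Ck\omega^2+(|\sigma|+|\xi\omega|)|r-1|-\gamma k\varrho(r-1)\}.$$

If $\sigma_0$ and $|\omega|$ are small, the integral of this is at most

$$Ck^{-1/2}\exp\{-(\tau+\xi)\omega+Ck\omega^2+C\sigma^2/k\}.$$

Optimising over small $\omega$ gives

$$|I(\tau)|\le Ck^{-1/2}\exp\{C\sigma^2/k-\gamma k\varrho((\tau+\xi)/k)\}.$$

Now $\chi(z)=(2\pi)^{-1}\int_{-a}^aI$, and $(2\pi)^{-1}\int_{\mathbb R}I=1$ by Mellin inversion. The claim follows. ∎

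Let $Q(H)=\{z:1\le\operatorname{Re}z\le H,\ |\operatorname{Im}z|\le H\}$.

**Lemma A.2** We have $T_nF=\int_0^\infty K_nW\,dx+O(1/n)$. For $G$ holomorphic near $Q(3R)$,

$$T_nG=\frac1{2\pi}\int_{-3R}^{3R}\chi(z)e^zG(z)\,d\xi+O\Big(n^{-1}\sup_{Q(3R)}|G|\Big),\qquad z=1+i\xi .$$

*Proof.* Let $D_kG(v)=4^k\sum_j(-1)^j\binom kjG(v+\theta_j)$. Then $D_k\mathcal Lg=\mathcal L(w^kg)$. By Fubini's theorem, $\mathcal L_m^{-1}D_k\mathcal Lg(1)=\int K_ng$ whenever $|g(x)|\le Ce^x$. Since $|\Gamma(1/2-i\tau)|^{-2}=\cosh(\pi\tau)/\pi$, we also have

$$|\mathcal L_m^{-1}g(1)|\le a\sqrt m\int_0^\infty v^{-1/2}|g(v)|\,dv .$$

For $G_z(s)=1/(s-z)$,

$$D_kG_z(v)=\frac{(4\log2)^k\,k!}{\prod_{j=0}^k(v+\theta_j-z)},$$

and the numerator is at most $(3k)^k$. Put $\epsilon_n=2a\sqrt m\,R^{-1/2}(3/\Lambda)^k$. By (2.2), $R\epsilon_n=O(1/n)$.

If $\operatorname{Re}z\le1$, each factor in the denominator has modulus at least $v$. The range $v>R$ therefore contributes at most $\epsilon_n$, and

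$$|T_nG_z-e^z\chi(z)|\le\epsilon_n.$$

The first claim follows in the same way, because $0\le D_kF\le D_kG_0/(1-\rho)$.

On the other three sides of $Q(3R)$, each factor has modulus at least $R$ for $v\le R$. So $|T_nG_z|\le\epsilon_n$ there. To finish, apply $T_n$ to Cauchy's formula $G=(2\pi i)^{-1}\oint G(z)G_z\,dz$, taken clockwise around $Q(3R)$. ∎

**Lemma A.3** Let $2\le H_n\le L^2$ and $\sup_{Q(H_n)}|\psi|=o(L)$. Let $T$ be a linear functional, depending on $n$, with $|TG|\le n^{o(1)}\sup_{Q(H_n)}|G|$ for holomorphic $G$. Assume $TG$ is real when $G$ is real on the real axis. Put

$$\Delta_n=TF-W(1),\qquad g_n(y)=-\frac1hT\big[e^{-y\,\cdot}F^2/\phi\big],\qquad \ell_n(y)=(1-\rho)g_n(y)-\frac{W(1)}hy .$$

Then $\sup_{y\ge0}|g_n(y)|\le n^{o(1)}$. Outside an event of probability $O(1/n)$,

$$(1-\tilde\rho)T\tilde F-\Phi(1)=(1-\tilde\rho)\Delta_n+\frac1n\sum_{i=1}^n\big(\ell_n(Y_i)-\mathbf E\ell_n(Y)\big)+O\big(n^{-3/5}+n^{-1/4}|\tilde\rho-\rho|\big). \tag{A.2}$$

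The estimator $(1-\tilde\rho)T\tilde F$, clipped to $[0,1]$ and set to zero when undefined, has root mean squared error at most

$$|\Delta_n|+n^{-1/2}\big\{(1-\rho)(\mathbf Eg_n(Y)^2)^{1/2}+C\big\}. \tag{A.3}$$

*Proof.* For $\operatorname{Re}z\ge0$ we have $\mathbf E|\tilde\phi(z)-\phi(z)|^8\le Cn^{-4}$. Cauchy's formula on the rectangle enlarged by $1/2$ gives

$$\mathbf E\sup_{Q(H_n)}|\tilde\phi-\phi|^8\le CL^{16}n^{-4}.$$

So, outside an event of probability $O(1/n)$, this supremum is at most $n^{-1/3}$ and $|\tilde\rho-\rho|\le(1-\rho)/2$.

On $Q(H_n)$, the function $F$ is bounded and $1/|\phi|\le n^{o(1)}$. Hence $\tilde F$ extends holomorphically there, and

$$\tilde F=F-\frac{F^2(\tilde\phi-\phi)}{h\phi}+O(n^{-2/3+o(1)}).$$

Applying $T$ to the middle term gives $n^{-1}\sum(g_n(Y_i)-\mathbf Eg_n(Y))$, which is $O(n^{-1/3+o(1)})$ on the same event. This proves (A.2). Minkowski's inequality gives (A.3). ∎

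**Lemma A.4** Let $\nu$ be completely monotone. Then $\psi$ and $F$ extend to $\mathbb C\setminus(-\infty,0]$, and:

(i) $|\psi(z)|\le3\psi(|z|)$ and $|\psi'(z)|\le9\psi(|z|)/|z|$ for $|\arg z|\le3\pi/4$. Also $|\phi(i\xi)|$ decreases in $\xi>0$.

(ii) $|F(z)|^{-1}\ge(1-\rho)\operatorname{dist}(z,(-\infty,0])$.

(iii) The law of $Y$ has a positive continuous density $f$ on $(0,\infty)$. The densities $f_1$ belonging to $\nu_1\in\mathcal U_\delta$ are uniformly bounded and Lipschitz on $[1/2,2]$. They converge to $f$ uniformly there as $\delta\downarrow0$.

*Proof.* We have $\psi(z)=\int z(z+t)^{-1}\Pi(dt)$, and $|z+t|\ge(|z|+t)/3$ in the sector. Also $\operatorname{Re}\psi(i\xi)=\int\xi^2(\xi^2+t^2)^{-1}\Pi(dt)$. This gives (i).

For (ii), write

$$\frac1{zF(z)}=1-\rho+\int\frac z{z+t}\,\frac{\Pi(dt)}t .$$

The integral has argument between $0$ and $\arg z$, which gives the bound.

For (iii), note that $\psi_1\le\psi+\delta$ on $(0,\infty)$. By (i), uniformly on $\mathcal U_\delta$,

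$$|\phi_1(\sigma+i\xi)|\le e^{o(1)(1-\sigma)}\qquad(1-|\xi|\le\sigma\le1,\ |\xi|\to\infty).$$

In the formula

$$\mathbf E_{\nu_1}(y-Y)_+=\frac1{2\pi i}\int_{\operatorname{Re}z=1}e^{zy}\phi_1(z)z^{-2}dz$$

we may therefore move the path to $\{1-|\xi|+i\xi\}$ and differentiate in $y>0$. This gives the densities and the uniform bounds. Their convergence follows from weak convergence and the Arzelà–Ascoli theorem.

Finally, split off a compound Poisson part with exponential jumps. This gives $f(y)\ge\gamma\,\mathbf P(Y<y)$ on bounded intervals. The probability is positive because $J$ has no drift. ∎

**Lemma A.5** Let $g_n$ correspond to $T=T_n$, and let $\eta>0$. Then $g_n$ is bounded on $[1+\eta,\infty)$, uniformly in $n$. If $\nu$ is completely monotone, the same holds on $[0,1-\eta]$, and both bounds are uniform on $\mathcal U_\delta$.

*Proof.* By Lemma A.2, uniformly in $y\ge0$,

$$g_n(y)=-\frac1{2\pi ih}\int_{1-3Ri}^{1+3Ri}\chi(z)e^{z(1-y)}\frac{F(z)^2}{\phi(z)}\,dz+o(1). \tag{A.4}$$

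Replace the segment by the path $z=1\pm\epsilon|\xi|+i\xi$ and two horizontal pieces at height $\pm3R$. Use the plus sign for $y\ge1+\eta$ and the minus sign for $y\le1-\eta$.

By (A.1) or Lemma A.4, $|F^2/\phi|\le Ce^{o(|\xi|)}$ on this path. By Lemma A.1, the integrand on the slanted part is at most

$$C\exp\{(C\epsilon^2-\epsilon\eta)|\xi|+o(|\xi|)\}.$$

On the horizontal pieces it is at most $C\exp\{(C\epsilon^2-\gamma+o(1))k\}$. A small $\epsilon$ gives the result. ∎

### Proof of Theorem 3.1

By (A.1) and Lemmas A.1 and A.2, Lemma A.3 applies to $T_n$. The second term of (A.3) is at most $n^{-1/2+o(1)}$, so the risk bounds reduce to bounds on $\Delta_n$.

(a) Since $x\bar\nu(x)\le\rho$,

$$x\,\bar\nu^{*j}(x)=j\,\big((x\bar\nu)*\bar\nu^{*(j-1)}\big)(x)\le j\rho^j .$$

Thus $W'(x)\le C/x$ and $|W(x)-W(1)|\le C|\log x|$. Also $\int K_n=\chi(0)=1+O(e^{-\gamma k})$. Hence

$$|\Delta_n|\le C\int_0^\infty x^{-1/2}w^k\,dx+O(n^{-\gamma})=O(k^{-1/2}).$$

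(b) Fix $\vartheta'<\vartheta$ for which (2.2) still holds. Choose $C_0$ so large that the integral in (A), for a slightly larger angle, is at most $1/2$. Put $W_0=1$ and

$$W_{j+1}(z)=\int_0^z\bar\nu(x)W_j(z-x)\,dx,$$

integrating along the segment. These functions are holomorphic, and $|W_j(z)|\le2^{-j}e^{C_0|z|}$ by induction. So $W$ extends to $|\arg z|\le\vartheta'$, with $|W(z)|\le2e^{C_0|z|}$.

Rotation to $\arg x=\vartheta'\operatorname{sgn}\tau$ gives

$$\Big|\int_0^\infty x^{-1/2+i\tau}w^kW\,dx\Big|\le C\,8^ke^{-\vartheta'|\tau|}.$$

By Mellin inversion and (2.2),

$$|\Delta_n|\le C8^ke^{-\vartheta'a}+O(1/n)=O(n^{-1/2-\gamma}).$$

This proves the risk bound. The constants depend only on bounds for $h$, $1/h$, $(1-\rho)^{-1}$, the second moment, the integral in (A.1) and $C_0$. This gives the uniformity in $u$.

Let $\sigma_n^2=\operatorname{Var}\ell_n(Y)$. By Lemma A.5, $\ell_n(y)=-W(1)y/h+O(1)$ on $y\ge2$. As $Y$ is unbounded, $\liminf\sigma_n>0$. Moreover $|\ell_n(y)|\le n^{o(1)}+Cy$ and $\mathbf EY^2<\infty$, so Lindeberg's condition holds. Since $0<\Phi(1)<1$, clipping is inactive with probability tending to one. Thus (A.2) gives the limit theorem with $\sigma_n$ in place of $\hat\sigma_n$.

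The sample variance of the $\ell_n(Y_i)$ is $\sigma_n^2+o_P(1)$. This follows from Chebyshev's inequality for the terms containing $g_n$ and the law of large numbers for the others. By the proof of Lemma A.3, with probability tending to one,

$$|\hat\ell_n(y)-\ell_n(y)|\le Cn^{-1/4}(1+y)\quad\text{for all }y\ge0.$$

Hence $\hat\sigma_n/\sigma_n\to1$ in probability. ∎

### Proof of Theorem 3.2

The subscript $1$ refers to $\nu_1\in\mathcal U_\delta$. We have $|\psi_1-\psi|\le2\delta$ on $\operatorname{Re}z\ge0$ and $|\bar\nu_1(z)|\le\bar\nu(\operatorname{Re}z)+\delta$. So (A.3) and the bias bound above are uniform on $\mathcal U_\delta$.

By the Riemann–Lebesgue lemma, $\psi(1+i\xi)-\psi(i\xi)\to0$. Therefore, uniformly on $\mathcal U_\delta$,

$$|F_1^2/\phi_1|^2(1+i\xi)\le(e^{4h\delta}+o(1))V'(\xi),\qquad\xi\to\infty. \tag{A.5}$$

Use Lemma A.5 for $|y-1|\ge\eta$, and Plancherel's theorem in (A.4) for $|y-1|<\eta$. This gives

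$$\mathbf E_{\nu_1}g_n(Y)^2\le C_\eta+(1+o(1))\frac{e^{2\eta}\sup_{|y-1|\le\eta}f_1(y)}{\pi h^2}\int_0^{3R}|\chi F_1^2/\phi_1|^2(1+i\xi)\,d\xi .$$

By Lemma A.1, $\chi(1+i\xi)$ is bounded. If $V(\infty)<\infty$, the right-hand side is thus bounded, which proves the first claim.

Let $V(\infty)=\infty$ and fix $\epsilon>0$. Then $\chi(1+i\xi)=1+o(1)$ for $0\le\xi\le(1-\epsilon)a$, and $\chi(1+i\xi)=O(n^{-\gamma})$ for $(1+\epsilon)a\le\xi\le3R$. Since $\xi^4V'(\xi)$ increases, for small $\epsilon$ we have

$$\int_{(1-\epsilon)a}^{(1+\epsilon)a}|\chi|^2V'\,d\xi\le\int_{(1+\epsilon)a}^{b'L/\pi}V'\,d\xi .$$

So the integral in the variance bound is at most $(e^{4h\delta}+o(1))V(b'L/\pi)$. Insert this into (A.3), and let $n\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$. ∎

### An outer function and a saddle point

Assume that $\nu$ is completely monotone, that $V(\infty)=\infty$ and that (3.1) holds. We may take $1/2<\alpha<2/3$. Then

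$$\int t^{-\alpha}\,\Pi(dt)=\frac1{\Gamma(1+\alpha)}\int x^\alpha\,\nu(dx)<\infty.$$

Define

$$q(\zeta)=\int q_1(\zeta/t)\,\Pi(dt),\qquad q_1(x)=\frac{x^2}{1+x^2}\Big(1+\frac{2i}\pi\log x\Big).$$

The singularity at $x=i$ is removable. On $-\pi/3\le\arg x\le2\pi/3$ we have $|q_1(x)|\le C_s|x|^s$ for each $s\in(0,2)$. Hence $|q(\zeta)|\le C|\zeta|^\alpha$ there, and $q^{(j)}(\zeta)=O(|\zeta|^{\alpha-j})$ on smaller sectors.

For $\xi>0$,

$$|e^{-hq(\xi)}|=|\phi(i\xi)|,\qquad\operatorname{Im}q(\xi)=\Theta(\xi),\qquad\operatorname{Re}q(i\xi)=0. \tag{A.6}$$

The function $\operatorname{Re}q_1$ is bounded and harmonic on the first quadrant, with nonnegative boundary values. So $\operatorname{Re}q_1\ge0$ and $\operatorname{Re}q\ge0$ there.

Put $U=V(\xi_n^*)$, so that $U\to\infty$ and $U=n^{o(1)}$. Define

$$M_0(\tau)=\sqrt{2\pi}\,e^{i\pi/4}\tau^{-2}\exp\Big\{i\tau-i\tau\log\tau+hq(\tau)+\frac i2\tau h^2q'(\tau)^2\Big\}.$$

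Let $\tau^*=\tau-h\tau\Theta'(\tau)$. Taylor's formula for $\operatorname{Re}q$, with remainder $O(\tau^{3\alpha-2})=o(1)$, gives

$$|M_0(\tau)|^2\sim2\pi V'(\tau^*).$$

Also $d\tau^*/d\tau\to1$ and $(\log V')'(\tau)=O(\tau^{\alpha-1})$. The latter implies $V'(\tau)=O(\tau^{\alpha-1}V(\tau))$.

From now on $a=L/\pi\pm L^{0.3}$. Since $0.3+\alpha-1<0$, for either sign

$$\frac1{2\pi}\int_1^a|M_0|^2\,d\tau\sim U,\qquad|M_0(a)|^2=o(U),\qquad\int_1^a|gM_0|\,d\tau=o(\sqrt U) \tag{A.7}$$

for each fixed $g\in L^2(1,\infty)$. For the last relation, split the integral at a large constant and use the Cauchy–Schwarz inequality.

**Lemma A.6** Fix a small $\omega_0>0$. Let $A_\tau$ be holomorphic on $-\omega_0\le\arg\zeta\le\pi/4$, with

$$|A_\tau(\zeta)|\le|\zeta|^{7/4}(1+|\zeta|)^Ce^{C\tau^{1/4}},\qquad\sup_{|\zeta-\tau|\le\tau^{3/4}}|A_\tau(\zeta)-1|\to0 .$$

Then, as $\tau\to\infty$,

$$\int_0^{\infty e^{i\pi/4}}A_\tau(\zeta)\,\zeta^{-5/2-i\tau}e^{i\zeta+hq(\zeta)}\,d\zeta=(1+o(1))M_0(\tau).$$

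The error depends on $q$ only through the bound $|q(\zeta)|\le C|\zeta|^\alpha$.

*Proof.* For a small fixed $\epsilon$, use the path that goes straight from $0$ to $\tau(1-\epsilon e^{i\pi/4})$ and then follows the line $\tau+te^{i\pi/4}$. We have $|\zeta^{-i\tau}e^{i\zeta}|=\exp(\tau\arg\zeta-\operatorname{Im}\zeta)$.

At $\zeta=\tau(1+s+is)$ the exponent is $\tau\{\arctan(s/(1+s))-s\}$. On our path this has a strict maximum $0$ at $s=0$. On the first segment, the exponent is largest at the far end. Hence the part of the path outside $|t|\le\epsilon\tau$ contributes $O(e^{-\gamma\tau})$. This is negligible, since $|M_0(\tau)|\ge e^{-C\tau^\alpha}$.

Translate the central segment by $z_*=i\tau hq'(\tau)=O(\tau^\alpha)$. The two connecting segments also contribute $O(e^{-\gamma\tau})$. At $\zeta=\tau+z_*+te^{i\pi/4}$, Taylor's formula gives

$$i\zeta-i\tau\log\zeta+hq(\zeta)=i\tau-i\tau\log\tau+hq(\tau)+\frac i2\tau h^2q'(\tau)^2-\frac{t^2}{2\tau}+O\Big(\tau^{3\alpha-2}+t^2\tau^{\alpha-2}+\frac{|t|^3}{\tau^2}\Big).$$

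For small $\epsilon$, the error is at most $o(1)+t^2/(4\tau)$. The range $|t|>\tau^{3/4}/2$ is negligible, because $e^{-\gamma\sqrt\tau}$ outweighs the bound on $A_\tau$. On the remaining range, put $t=\sqrt\tau\,t'$ and use dominated convergence. ∎

### Proof of Theorem 3.3(b): upper bound

*Step 1: the filter.* Let $a=L/\pi+L^{0.3}$ and $X=L^{1/\alpha}$. Put

$$q^+(\zeta)=q(\zeta)+4Lh^{-1}q_1(\zeta/X).$$

Then $|q^+(\zeta)|\le C|\zeta|^\alpha$ uniformly in $n$. For $|\zeta|\le CL$,

$$|q^+(\zeta)-q(\zeta)|\le CL(L/X)^s\to0$$

if $s$ is close to $2$, because $\alpha<2/3$. So replacing $q$ by $q^+$ changes $M_0(\tau)$ by a factor $1+o(1)$ on $1\le\tau\le2a$.

Let $\Omega(\zeta)=\zeta^4(1+\zeta)^{-11/2}$, and define

$$S(\zeta)=\Omega(\zeta)e^{i\zeta+hq^+(\zeta)},\qquad M(\tau)=\int_0^{\infty e^{i\omega}}S(\zeta)\zeta^{-1-i\tau}d\zeta .$$

The integral does not depend on $\omega\in(0,\pi/2]$. For real $\tau$ and $|\sigma|\le15/4$,

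$$|M(\tau+i\sigma)|\le C_\omega e^{\omega\tau},\qquad M(\tau+i\sigma)=(1+o(1))\tau^\sigma M_0(\tau)\quad(\tau\to\infty,\ \tau\le2a). \tag{A.8}$$

The second relation is Lemma A.6. By Mellin inversion, $S(\zeta)=(2\pi)^{-1}\int M(\tau)\zeta^{i\tau}d\tau$ for $0<\arg\zeta<\pi/2$.

Let $\mathsf N$ be the standard normal distribution function. It is entire, and

$$|\mathsf N(a-\tau-i\sigma)-\mathbf 1_{\{\tau<a\}}|\le Ce^{-(\tau-a)^2/2}.$$

For $0\le\arg\zeta<\pi/2$ and $\xi>0$, define

$$S_a(\zeta)=\frac1{2\pi}\int_{\mathbb R}M(\tau)\mathsf N(a-\tau)\zeta^{i\tau}d\tau,\qquad E(\xi)=e^{-i\xi}\xi^{-1/2}S_a(\xi).$$

Move the line of integration to $\operatorname{Im}\tau=\pm15/4$. By (A.7) and (A.8),

$$|S_a(\xi)|\le o(\sqrt U)\,\xi^{15/4},\qquad|S_a(\xi)|\le n^{o(1)}\xi^{-15/4}. \tag{A.9}$$

With respect to the functions $\xi^{-1/2+i\tau}$, the Mellin coefficients of $\xi^{-1/2}S_a$ and of its derivative are

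$$M(\tau)\mathsf N(a-\tau)\quad\text{and}\quad(i\tau+\tfrac12)M(\tau-i)\mathsf N(a-\tau+i).$$

By (A.8), $(i\tau+\frac12)M(\tau-i)=(i+o(1))M(\tau)$. Plancherel's theorem and (A.7) give

$$\int_0^\infty|E|^2d\xi\sim U,\qquad\int_0^\infty|E'|^2d\xi=o(U). \tag{A.10}$$

Let $\varsigma$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $\xi>0$ put $\chi^*(\xi)=\varsigma(\xi/X)S_a(\xi)/S(\xi)$ and $\chi^*(-\xi)=\overline{\chi^*(\xi)}$. Define

$$TG=\frac1{2\pi}\int_{\mathbb R}\chi^*(\xi)e^{1+i\xi}G(1+i\xi)\,d\xi .$$

In $T\tilde F$ we use the continuous logarithm of $\tilde\phi$. By (A.9), $\int|\chi^*|\le n^{o(1)}$. By (A.1), (3.1) and dominated convergence, $\sup_{Q(2X)}|\psi|=o(X^\alpha)=o(L)$. So Lemma A.3 applies to $T$, uniformly on $\mathcal U_\delta$.

*Step 2: bias.* Let $\omega=\pi/2-1/L$ and

$$H(\zeta)=\frac{e^{1+i\zeta}F_1(1+i\zeta)}{S(\zeta)}.$$

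By Lemma A.4(ii) and $\operatorname{Re}q^+\ge0$,

$$|H(\zeta)|\le CL\big(|\zeta|^{-4}+|\zeta|^{1/2}\big),\qquad0\le\arg\zeta\le\omega.$$

Bromwich's formula and Jordan's lemma give

$$W_1(1)=\frac1\pi\operatorname{Re}\int_0^{\infty e^{i\omega}}SH\,d\zeta.$$

For $\xi\ge X$ we have $|e^{-hq^+(\xi)}|\le n^{-2}$. Hence, by (A.9),

$$TF_1=\frac1\pi\operatorname{Re}\int_0^\infty S_aH\,d\xi+O(1/n).$$

This path can be rotated to $\arg\zeta=\omega$, since for fixed $n$ we have $S_a=O(\min(|\zeta|,1/|\zeta|)^{15/4})$ on the sector.

The difference $S-S_a$ has Mellin coefficient $M(\tau)(1-\mathsf N(a-\tau))$. For $\sigma=\pm15/4$ and all real $\tau$, (A.7) and (A.8) give

$$|M(\tau+i\sigma)|\le CL^4\sqrt U\,e^{|\tau-a|/2}.$$

Moreover

$$|1-\mathsf N(a-\tau-i\sigma)|\,e^{-\omega\tau}\le Ce^{-\omega a-|\tau-a|}.$$

Hence, on the ray,

$$|S-S_a|\le CL^4\sqrt U\,e^{-\omega a}\min(|\zeta|,1/|\zeta|)^{15/4}.$$

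It follows that

$$|\Delta_n|\le CL^5\sqrt U\,e^{-\pi a/2}+O(1/n)=o(\sqrt{U/n}).$$

*Step 3: variance.* In the integral defining $g_n$, the part weighted by $\varsigma(|\xi|)$ is $o(\sqrt U)$ uniformly in $y\ge0$, by (A.9). The rest is $e^{1-y}\tilde g(y)$, where

$$\tilde g(y)=-\frac1{\pi h}\operatorname{Re}\int_0^\infty E(\xi)\Upsilon(\xi)e^{i\xi(1-y)}d\xi,$$

$$\Upsilon(\xi)=\big(\varsigma(\xi/X)-\varsigma(\xi)\big)\frac{\xi^{1/2}e^{-hq^+(\xi)}}{\Omega(\xi)}\,\frac{F_1^2}{\phi_1}(1+i\xi).$$

By (A.5), (A.6) and Lemma A.4(i), both $\Upsilon$ and $\Upsilon'$ are bounded. As $\xi\to\infty$, we have $|\Upsilon|^2\le e^{4h\delta}+o(1)$ and $\Upsilon'\to0$. All this is uniform in $n$ and $\nu_1$. By (A.9), a fixed bounded interval contributes $o(U)$ to $\int|E|^2$. So (A.10) and Plancherel's theorem give

$$\int_{\mathbb R}\tilde g^2dy\le\frac{(e^{4h\delta}+o(1))U}{\pi h^2},\qquad\int_{\mathbb R}(y-1)^2\tilde g^2dy=o(U).$$

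The densities $f_1$ are uniformly bounded, because $|\phi_1(i\xi)|\le e^{2h\delta}|\phi(i\xi)|$ is integrable. Given $\eta>0$, Lemma A.4(iii) then shows that, for small $\delta$,

$$e^{2-2y}f_1(y)\le f(1)+\eta+C_\eta(y-1)^2,\qquad y>0.$$

Now (A.3) yields $\lim_{\delta\downarrow0}\limsup_n n\,r_n(\delta)/U\le C_*$. ∎

### Proof of Theorem 3.3(b): lower bound

We show that $\liminf_n n\,r_n(\delta)/U\ge C_*$ for every small $\delta>0$. Integrability of $\phi$ is not needed for this.

*Step 1: a heavy-tailed component.* As is customary in deconvolution (Fan, 1991), we first make the density heavy-tailed. Let $\nu_*$ have density

$$\int_0^\infty e^{-tx}\frac{t^3}{(1+t)^7}\,dt,$$

which is of exact order $(1+x)^{-4}$. Fix small $\varepsilon_0,\eta>0$. Consider completely monotone $\nu_1$ with

$$\nu+\varepsilon_0\nu_*\le\nu_1\le\nu+3\varepsilon_0\nu_* . \tag{A.11}$$

These lie in $\mathcal U_\delta$. Let $P_1$ be the law of $Y$ under $\nu_1$. It has no atom at zero, since $V(\infty)=\infty$ forces $\nu$ to be infinite. The estimates below are uniform over (A.11).

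Splitting off the compound Poisson part $\varepsilon_0\nu_*$ gives

$$f_1(y)\ge\gamma(1+y)^{-4}P_1[0,y),\qquad P_1[0,y)\ge\gamma\exp\big(-Cy^{-\alpha/(1-\alpha)}\big). \tag{A.12}$$

For the second bound, require that no jump exceeds $x=\gamma y^{1/(1-\alpha)}$. This has probability at least $e^{-Cx^{-\alpha}}$. The smaller jumps have total mean at most $Cx^{1-\alpha}\le y/2$, so Markov's inequality applies.

*Step 2: wave packets.* Choose $\beta$ with $\max\{3/2,\alpha/(1-\alpha)\}<\beta<2$. Put

$$D_0(x)=x^\beta-1-\beta\log x,\qquad D=e^{-i\pi\beta/4}D_0.$$

For a small $\omega_0>0$,

$$\operatorname{Re}D(re^{i\omega})\ge\gamma D_0(r)-C|\omega|\quad(|\omega|\le\omega_0),\qquad\operatorname{Re}D(re^{i\omega})\ge\gamma D_0(r)-C\quad(0\le\omega\le\pi/2).$$

For $\tau\ge\tau_0$, a large constant, write $p=\tau^{1/4}$ and $y_\tau=(p/\tau)^{1/\beta}$. Define

$$B_\tau(\zeta)=\zeta^{-1/2-i\tau}e^{hq(\zeta)-pD(\zeta/\tau)},\qquad e_\tau(x)=\int_0^\infty B_\tau(\xi)e^{i\xi x}d\xi,\quad x\in\mathbb R.$$

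The function $B_\tau$ is $O(|\zeta|^3)$ at zero. It decays faster than exponentially on $-\omega_0\le\arg\zeta\le\pi/2$. This justifies the rotations below.

We claim that

$$|e_\tau(x)|\le Ce^{-\gamma\tau}(1+|x|)^{-4}\qquad(x\le y_\tau), \tag{A.13}$$

$$\int_{y>0,\ |y-1|\ge\eta}\frac{|(e_\tau\mathbf 1_{(0,\infty)})*P_1|^2}{f_1}\,dy\le Ce^{-\gamma p}. \tag{A.14}$$

Start from

$$e_\tau*P_1(y)=\int_0^\infty B_\tau(\xi)\phi_1(i\xi)e^{i\xi y}d\xi,$$

and rotate to $\zeta=\tau re^{i\omega}$ with $|\omega|\le\omega_0$. By (A.6), $|e^{hq(\zeta)}\phi_1(i\zeta)|\le1$ at $\omega=0$. The derivative of its logarithm in $\omega$ is $O(|\zeta|^\alpha)$, by Lemma A.4(i). Apart from the factor $|\zeta|^{-1/2}$, the logarithm of the modulus of the integrand is therefore at most

$$\tau\omega-\tau ry\sin\omega+C|\omega|\tau^\alpha(1+r^\alpha)-\gamma pD_0(r).$$

Since $\beta>3/2$ and $\alpha<2/3$, we have $\tau^{\alpha-1}y_\tau^{-\alpha}\to0$. Hence, as $\tau\to\infty$,

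$$\tau^\alpha(1+r^\alpha)=o(\tau)(1+ry)\quad\text{uniformly in }r>0,\ y\ge y_\tau. \tag{A.15}$$

Take $\omega=\pm\lambda p/\tau$ with $|\omega|\le\epsilon$, where $\epsilon$ is small in terms of $\eta$. For large $\tau$ the bound becomes

$$p\big\{\pm\lambda(1-ry)+2\epsilon^2\lambda(1+ry)-\gamma D_0(r)\big\}.$$

There are two cases.

- **$y\ge1+\eta$.** Use the plus sign and $\lambda=\epsilon$. If $ry\ge1+\eta/2$, the first two terms in braces sum to at most $-\gamma ry$. Otherwise $r$ stays away from $1$, and the last term absorbs them. Since $ry+D_0(r)\ge\gamma(1+\log y)$, the expression in braces is at most $-\gamma(1+\log y+D_0(r))$.
- **$y_\tau\le y\le1-\eta$.** Use the minus sign and $\lambda=\epsilon y^{-\beta}$. If $ry\le1-\eta/2$, the first two terms sum to at most $-\gamma y^{-\beta}$. Otherwise they sum to at most $C\epsilon r^\beta$, while $D_0(r)\ge\gamma_\eta r^\beta$ and $r\ge1/(2y)$. So the expression is at most $-\gamma(y^{-\beta}+D_0(r))$.

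Integration in $r$ gives

$$|e_\tau*P_1(y)|\le C\sqrt\tau\,\exp\{-\gamma p(1+y^{-\beta}+\log^+y)\},\qquad y\ge y_\tau,\ |y-1|\ge\eta. \tag{A.16}$$

At $y=y_\tau$ the angle is $\omega=-\epsilon$, and $py_\tau^{-\beta}=\tau$. At this fixed angle the same estimate holds without the factor $\phi_1$, because $|hq|\le C(\tau r)^\alpha$ and (A.15) applies. The modulus of $e^{i\zeta x}$ only decreases as $x$ decreases. For $x<0$ we gain the factor $e^{-\tau r|x|\sin\epsilon}$, and $e^{-\gamma pD_0(r)}\le Cr^4$. This proves (A.13).

For (A.14), first let $y\le y_\tau$. By (A.12) and (A.13),

$$|(e_\tau\mathbf 1_{(0,\infty)})*P_1(y)|\le Ce^{-\gamma\tau}f_1(y).$$

For $y>y_\tau$, write the convolution as $e_\tau*P_1-(e_\tau\mathbf 1_{(-\infty,0]})*P_1$. The first term is controlled by (A.16) and (A.12), since $\beta>\alpha/(1-\alpha)$ and $p$ is large. The second is at most

$$Ce^{-\gamma\tau}(1+y)^{-2}\,\mathbf E_{\nu_1}\big[(1+Y)^2(1+|Y-y|)^{-4}\big].$$

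The expectation has bounded $L^2(dy)$ norm, and $1/f_1(y)\le C(1+y)^4e^{C\tau^{3/4}}$ for $y>y_\tau$. This proves (A.14).

*Step 3: the least favourable family.* Let $a=L/\pi-L^{0.3}$, and put

$$B=\frac1{2\pi}\int_{\tau_0}^a\overline{M_0(\tau)}\,B_\tau\,d\tau,\qquad\tilde d(x)=\frac1\pi\operatorname{Re}\int_0^\infty B(\xi)e^{i\xi x}d\xi,\qquad d=\tilde d\,\mathbf 1_{(0,\infty)}.$$

Rotation to the imaginary axis gives, for $x>0$,

$$d(x)=-\frac1\pi\int_0^\infty e^{-tx}\operatorname{Im}B(it)\,dt.$$

By (A.6), $|B_\tau(it)|\le e^{\pi\tau/2+Cp}\,t^3(1+t)^{-7}$. By (A.7) and the choice of $a$,

$$|B(it)|\le o(\sqrt{nU})\,t^3(1+t)^{-7}.$$

Fix $\theta_0>0$. For large $n$, the measures

$$\nu_\theta(dx)=\nu(dx)+2\varepsilon_0\nu_*(dx)+\frac{\theta}{\sqrt{nU}}\,d(x)\,dx,\qquad|\theta|\le\theta_0,$$

are therefore completely monotone and satisfy (A.11). From here on, subscripts on $P$, $f$, $\psi$, $F$, $W$, $\rho$ and $\Phi$ refer to $\theta$.

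By (A.13), $|\tilde d(x)|\le C(1+|x|)^{-4}$ for $x\le0$, uniformly in $n$. Since $B(\xi)=O(\xi^3)$ at zero, $\int\tilde d=\int x\tilde d=0$. Thus

$$\int d(x)\,dx=O(1),\qquad\int x\,d(x)\,dx=O(1). \tag{A.17}$$

By (A.15) with $y=y_\tau$, we have $(\tau r)^\alpha=o(\tau+pr^\beta)$. Hence $\|B_\tau\|_2\le e^{o(\tau)}$ and $\|d\|_2\le n^{o(1)}$.

*Step 4: Fisher information.* Put $\Gamma_\tau(v)=\exp\{-\tau^{1/4}D(e^v/\tau)\}$. The Gram kernel of the functions $B_\tau e^{-hq}$ in $L^2(0,\infty)$ is

$$\mathcal G(\tau,\tau')=\int_{\mathbb R}e^{i(\tau'-\tau)v}\,\Gamma_\tau(v)\overline{\Gamma_{\tau'}(v)}\,dv .$$

We have $\|\Gamma_\tau^{(j)}\|_2\le Cp^{j/2-1/4}$ for $j=0,1,2$. The Cauchy–Schwarz inequality and two integrations by parts give

$$|\mathcal G(\tau,\tau')|\le\frac{C\sqrt p}{p+(\tau-\tau')^2}\qquad(\tau/2\le\tau'\le2\tau).$$

For other $\tau'\ge\tau_0$ they give $|\mathcal G|\le C\max(\tau,\tau')^{1/4}(\tau-\tau')^{-2}$.

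The substitution $v=\log\tau+v'/\sqrt p$ shows that, for fixed $s$ and $\tau\to\infty$,

$$\sqrt p\,|\mathcal G(\tau,\tau+s\sqrt p)|\to\int_{\mathbb R}e^{isv'}\exp\{-\beta^2\cos(\pi\beta/4)\,v'^2\}\,dv'.$$

The limit has integral $2\pi$ in $s$. By dominated convergence, $\int_{\tau_0}^\infty|\mathcal G(\tau,\tau')|\,d\tau'\to2\pi$. The inequality $2|M_0(\tau)M_0(\tau')|\le|M_0(\tau)|^2+|M_0(\tau')|^2$ and (A.7) now give

$$\|Be^{-hq}\|_2^2\le(1+o(1))U.$$

By (A.6) and Plancherel's theorem, $\|\tilde d*P_\theta\|_2^2\le(1+o(1))U/\pi$. The same bound holds for $d*P_\theta$, since $\|\tilde d-d\|_2=O(1)$.

The density

$$f_\theta=e^{-h\theta(nU)^{-1/2}\int d}\ \sum_{j\ge0}\frac{(h\theta/\sqrt{nU})^j}{j!}\,d^{*j}*f_0$$

is smooth in $\theta$, because $d$ is bounded and integrable. Its derivative is

$$\partial_\theta f_\theta=\frac h{\sqrt{nU}}\Big(d*P_\theta-f_\theta\int d\Big).$$

So the Fisher information $I_n(\theta)$ of the sample is at most $h^2U^{-1}\int(d*P_\theta)^2/f_\theta$. By (A.14), Minkowski's inequality and the last relation in (A.7), the region $|y-1|\ge\eta$ contributes $o(U)$ to this integral. Therefore

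$$I_n(\theta)\le\frac{h^2}{\pi\underline f}+o(1), \tag{A.18}$$

where $\underline f$ is the infimum of the densities over $|y-1|\le\eta$ and over the measures in (A.11).

*Step 5: the change in the survival probability.* On $\operatorname{Re}z=1$, Step 3 gives $|\psi_\theta-\psi_0|\le n^{-1/2+o(1)}$. Hence

$$F_\theta-F_0=F_0^2(\psi_\theta-\psi_0)+O(|z|^{-3}n^{-1+o(1)}).$$

Let $W^{(2)}=W_0*W_0$, extended by zero to the negative axis, so that $0\le W^{(2)}(x)\le C|x|$. Inverting the transform gives

$$W_\theta(1)-W_0(1)=\frac\theta{\sqrt{nU}}\int_0^\infty d(x)\{W^{(2)}(1)-W^{(2)}(1-x)\}\,dx+O(n^{-1+o(1)}).$$

By Step 3, the integral equals $O(1)-\int_{-\infty}^1\tilde d(x)W^{(2)}(1-x)\,dx$.

Write $e_\tau$ as an integral along $\arg\zeta=-\omega_0$, apply Fubini's theorem, and rotate to $\arg\zeta=\pi/4$. This gives

$$-\int_{-\infty}^1e_\tau(x)W^{(2)}(1-x)\,dx=-\int_0^{\infty e^{i\pi/4}}B_\tau(\zeta)e^{i\zeta}F_0(i\zeta)^2d\zeta=(1+o(1))M_0(\tau).$$

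The last equality is Lemma A.6 with $A_\tau(\zeta)=(i\zeta F_0(i\zeta))^2e^{-pD(\zeta/\tau)}$, whose hypotheses follow from Lemma A.4.

By (A.7), the integral against $d$ is thus $(1+o(1))U/\pi$. By (A.17), $\rho_\theta-\rho_0=O((nU)^{-1/2})$. Hence, uniformly in $|\theta|\le\theta_0$,

$$\Phi_\theta(1)-\Phi_0(1)=\frac{1-\rho_0}\pi\sqrt{\frac Un}\,\big(\theta+o(1)\big). \tag{A.19}$$

*Step 6: conclusion.* We use the van Trees inequality with a cosine-squared prior (Gill & Levit, 1995). For a smooth family on $[-\theta_0,\theta_0]$ with Fisher information at most $I$, it states that every estimator of $\theta$ has maximal mean squared error at least $(I+\pi^2/\theta_0^2)^{-1}$.

By (A.19), an estimator of $\Phi_\theta(1)$ yields one of $\theta$ through an affine map. With (A.18), this gives

$$\liminf_{n\to\infty}\frac{n\,r_n(\delta)}U\ge\frac{(1-\rho_0)^2}{\pi^2}\Big(\frac{h^2}{\pi\underline f}+\frac{\pi^2}{\theta_0^2}\Big)^{-1}.$$

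Let $\theta_0\to\infty$, and then $\varepsilon_0,\eta\downarrow0$. By Lemma A.4(iii), the right-hand side tends to $C_*$. Together with the upper bound, this proves (3.2). ∎

### Proof of Theorem 3.3(a)

Let $V(\infty)<\infty$. The upper bound is Theorem 3.2. For the lower bound, choose $t_0$ such that $\nu(dx)\ge\gamma e^{-t_0x}dx$, and put

$$\nu_1=\nu+n^{-1/2}e^{-t_0x}dx.$$

The likelihood ratio of the jump configurations on $[0,nh]$ has second moment

$$\exp\Big\{nh\int\Big(\frac{d\nu_1}{d\nu}-1\Big)^2d\nu\Big\}\le C.$$

An additional claim larger than $2$ during $[0,1]$ causes ruin. So the two survival probabilities differ by at least $\gamma n^{-1/2}$. Le Cam's two-point argument gives $r_n(\delta)\ge\gamma/n$.

Let $V(\infty)=\infty$. If (3.1) holds, the lower bound above gives $n\,r_n(\delta)\to\infty$.

Otherwise $\int t^{-1/2}\Pi(dt)=\infty$, so $\Pi[2^j,2^{j+1})\ge j^2$ for infinitely many $j\ge1$. Choose $\Pi^\circ\le\Pi$ with mass $j^2$ on each of these intervals and no mass elsewhere. The corresponding Lévy measure $\nu^\circ$ satisfies (3.1). For those $j$ and $\xi\ge2^{j+1}$ we have $|\phi^\circ(i\xi)|^{-2}\ge e^{hj^2}$, so $V^\circ(\infty)=\infty$.

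Construct $q$, $U$ and $d$ from $\nu^\circ$, and define $\nu_\theta$ with the full $\nu$ as before. Step 5 is unchanged, since the properties of $F_0$ used there follow from Lemma A.4 alone. Revealing the independent component with Lévy measure $\nu-\nu^\circ$ can only reduce the minimax risk. The information in this larger experiment is bounded by (A.18), applied to $\nu^\circ$. Step 6 then gives $n\,r_n(\delta)\ge\gamma U\to\infty$. ∎
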